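\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\lmin}{\ell_{\min}}

\begin{document}

\title{The Price of Selfish Stackelberg Leadership on\\
Parallel Links with Non-linear Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\noindent We consider $m$ selfish players who route splittable flow over
shared parallel links. The price of selfish Stackelberg leadership is the
factor by which the social cost grows, relative to the Nash equilibrium,
when one player commits to his routing first. For two players with
non-linear latencies, Goldberg and Polpinit gave a lower bound of $1.169$
and suggested an upper bound of $2$. They also suggested that two links
may be the worst case.

We show that for convex latencies the worst-case price is exactly $m$. For
polynomials with non-negative coefficients and degree at most $d$, it is
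$\Theta(\min\{m/\ln m,\sqrt d\})$. As $m$ and $d$ grow, it is asymptotic
to $m/\ln m$ if $m/\ln m=o(\sqrt d)$, and to $\sqrt d/4$ if
$\sqrt d=o(m/\ln m)$. Three links suffice for these lower bounds. Two links
in general do not: on two links, the worst case over such polynomials of
all degrees is asymptotic to $\sqrt m/2$.
\end{abstract}

\section{Introduction}

Suppose that several haulage firms share the roads between two towns. A
large firm suffers much of the congestion that it causes, so in equilibrium
it sends some of its lorries along a slow road to keep the fast roads
moving. Its smaller competitors benefit for free. Now let the large firm
publish a binding schedule before the others draw up theirs. It can put all
its lorries on a fast road and leave the detour to the others. A small firm
has less reason to relieve congestion, and it takes the detour only when the
fast roads have become much slower.

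Goldberg and Polpinit~\cite{GP} measure this effect by the \emph{price of
selfish Stackelberg leadership} (SSL), which compares the social cost with
a leader to the social cost without one. For two players on parallel links
with affine latencies, they place the worst case between $1.057$ and
$1.322$. For non-linear latencies they report a quartic example with price
$1.169$, and remark that an upper bound of $2$ appears to hold. They raise
the possibility that two links are the worst case among parallel links, and
they ask whether more general networks allow a much larger price.

We determine how far these bounds can be pushed when latencies are
non-linear. Large prices already occur on shared parallel links, and both
the number of players and the degree of the latencies limit how large they
can be.

\subsection{Summary of results}

All our results concern shared parallel links, one leader and $k=m-1$
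followers. Polynomials always have non-negative coefficients.

For differentiable convex latencies, the worst-case price is exactly $m$
(Theorems~\ref{thm:convex} and~\ref{thm:quick}). In particular, the bound
of $2$ suggested in~\cite{GP} is correct for two players with such
latencies. It cannot be lowered even for one monomial link and one constant
link, if the degree is unrestricted.

Let $P(m,d)$ be the supremum of the price for $m$ players and polynomials
of degree at most $d$. Our main result (Corollary~\ref{cor:main}) is that
\[
P(m,d)=\Theta\Bigl(\min\Bigl\{\frac m{\ln m},\sqrt d\Bigr\}\Bigr),
\]
and that, as $m,d\to\infty$,
\[
P(m,d)\sim
\begin{cases}
m/\ln m &\text{if } m/\ln m=o(\sqrt d),\\
\sqrt d/4 &\text{if } \sqrt d=o(m/\ln m).
\end{cases}
\]
For each fixed $m$ we locate $\sup_d P(m,d)$ to within an additive $1$: it
lies between $k/(1+\ln k)$ and $1+k/(1+\ln k)$.

The lower bounds use at most three links, and hold however the leader
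breaks ties. On two polynomial links the price is at most $4+\sqrt k/2$
(Theorem~\ref{thm:two}), and the constant $1/2$ is best possible. So for
polynomial latencies and any sufficiently large fixed number of players,
two links are not the worst case.

\subsection{Related work}

Routing games with finitely many players and splittable flow were studied
by Orda et al.~\cite{ORS}, who prove uniqueness of equilibrium on parallel
links. Existence follows from Rosen~\cite{Rosen}. Bounds on the price of
anarchy, which compares the Nash equilibrium with the optimum, appear
in~\cite{CCSM,Harks,RS}. On parallel links with convex latencies,
Harks~\cite{Harks} shows that it is at most $m$. Hayrapetyan et
al.~\cite{HTW} show that there the Nash equilibrium costs no more than the
Wardrop equilibrium, and Bhaskar et al.~\cite{BFH} extend this to
series-parallel networks. For Wardrop flows, Roughgarden~\cite{R3} proves
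that the price of anarchy at degree $d$ is $\Theta(d/\ln d)$, and that two
links are the worst case.

Much of the work on Stackelberg routing, such as~\cite{BHS,R,S}, has a
leader who tries to lower the social cost. Correa and
Stier-Moses~\cite{CSM} consider leaders with market power and price-taking
followers, and analyse a heuristic for the leader. The work closest to ours
is~\cite{GP}; see also Polpinit's thesis~\cite{Pol}. The value $1.169$ is
the largest previous lower bound that we know for shared parallel links.
For two links with convex latencies, Wan~\cite{Wan} shows that leadership
gives a player the same advantage as delegating his flow to independent
agents, and that such delegation never lowers the social cost.

We borrow two arguments. Lemma~\ref{lem:exchange} is the comparison behind
the uniqueness proof of~\cite{ORS}. Lemma~\ref{lem:fit} is Strategy~2
of~\cite{GP}, and the upper bound of $m$ that it gives is a direct analogue
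of the bound of Harks. The upper bounds of~\cite{GP} compare the SSL
solution with the optimum. That method cannot give a bound of order
$\sqrt d$ (Observation~\ref{obs:opt}), so for our main upper bound we
compare the two equilibria directly.

\subsection{Model, Notation and Terminology}

There are $m\ge2$ players, each with a positive amount of flow to divide
among a finite set of links. Player~1 is the \emph{leader} and has flow
$\alpha$. The other $k=m-1$ players are \emph{followers}. In a flow $f$,
player $i$ puts $f^i_j\ge0$ on link $j$, and $f_j=\sum_i f^i_j$. For a set
$S$ of links, $f^i(S)=\sum_{j\in S}f^i_j$ and $f(S)=\sum_{j\in S}f_j$. We
write $x_+=\max\{x,0\}$.

Each latency function $\ell_j:[0,\infty)\to[0,\infty)$ is convex and
continuously differentiable, and is either strictly increasing or a
positive constant. We call these \emph{convex latencies} for short. Several
constant links can be replaced by the cheapest of them without changing any
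equilibrium cost, so we assume that there is at most one.

Player $i$ pays $C^i(f)=\sum_j f^i_j\ell_j(f_j)$. The social cost is
$C(f)=\sum_j c_j(f_j)$, where $c_j(z)=z\ell_j(z)$ is convex. Its minimum
over all flows is denoted by $C_{SE}$.

A player's cost is convex in his own strategy. So player $i$ is playing a
best response in $f$ if and only if he uses only links that minimise his
\emph{marginal cost} $\ell_j(f_j)+f^i_j\ell'_j(f_j)$. If $\lambda_i$ is
this minimum, then for every link $j$
\begin{equation}\label{eq:kkt}
f^i_j\,\ell_j'(f_j)=(\lambda_i-\ell_j(f_j))_+
\qquad\text{and}\qquad \lambda_i\le c_j'(f_j).
\end{equation}
A \emph{Nash equilibrium} is a flow in which everyone plays a best
response. One always exists~\cite{Rosen}.

\begin{lemma}\label{lem:exchange}
(After Orda et al.~\cite{ORS}.) Let $f$ and $g$ be flows, and let
$D=\{j:f_j\le g_j\}$. If player $i$ plays a best response in both, then
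$f^i(D)\ge g^i(D)$. Moreover, the Nash equilibrium is unique.
\end{lemma}

The appendix gives a proof that covers the constant link. Once the leader
has fixed $f^1$, the followers play a game with the convex latencies
$z\mapsto\ell_j(f^1_j+z)$. Their equilibrium response is therefore unique.
In particular, followers with equal amounts of flow respond identically.

\begin{definition}
An \emph{SSL solution} is a flow in which the followers play their
equilibrium response to $f^1$, and $f^1$ minimises the leader's cost given
that they respond in this way. The \emph{price of SSL} is the largest
social cost of an SSL solution, divided by the social cost of the Nash
equilibrium.
\end{definition}

From now on $g$ is the Nash equilibrium, $N=C(g)$, and $f$ is an SSL
solution. The link latencies are $u_j=\ell_j(g_j)$ and $v_j=\ell_j(f_j)$.
The minimum marginal costs are $\mu_1,\dots,\mu_m$ in $g$ and
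$\lambda_2,\dots,\lambda_m$ in $f$, and $\lambda=\max_{i\ge2}\lambda_i$. If
the leader commits to $g^1$ then the outcome is $g$, so
\begin{equation}\label{eq:leader}
C^1(f)\le C^1(g)\le N.
\end{equation}

\begin{observation}\label{obs:pad}
An SSL solution exists. Suppose that every SSL solution of a game has
$C(f)/N\ge\rho$, and let $\epsilon>0$. Then any given number of followers
can be added so that every SSL solution of the new game has
$C(f)/N\ge\rho-\epsilon$.
\end{observation}

\begin{proof}
Allow players to have zero flow. By the marginal cost conditions, a limit
of equilibria is an equilibrium. By uniqueness and compactness, $g$ is
therefore continuous in the players' amounts of flow, and the followers'
response is jointly continuous in these amounts and $f^1$. So the leader
minimises a continuous function over a compact set. As the flows of the
added followers tend to zero, every limit point of SSL solutions is an SSL
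solution of the original game.\qed
\end{proof}

\section{Bounding the Price with Non-linear Latencies}

We begin with the examples, for convex latencies in
Section~\ref{sec:convex} and for polynomials in Section~\ref{sec:poly}.
Section~\ref{sec:quick} obtains upper bounds in terms of $m$ by comparison
with the optimum. Section~\ref{sec:props} relates the SSL solution to the
Nash equilibrium link by link. We use this to prove the upper bound in
terms of $d$ in Section~\ref{sec:sqrt}, and the bound for two links in
Section~\ref{sec:two}.

\subsection{Lower Bound for Convex Latencies}\label{sec:convex}

In the first example the leader is only slightly larger than the others. In
the Nash equilibrium he pays almost the whole social cost. By leading he
saves a little, and every other player then pays about as much as he does.

\begin{theorem}\label{thm:convex}
For every $m\ge2$, there are $m$-player games on two links with convex
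latencies whose price of SSL is arbitrarily close to $m$.
\end{theorem}

\begin{proof}
Fix $m$ and $\epsilon\in(0,1)$, and let $K\to\infty$. Each follower has
flow $K$ and the leader has $K+4$, so the total is $T=mK+4$. Link~2 has
constant latency $K+2$. Link~1 is defined by $\ell_1(0)=0$ and
\[
\ell_1'(T-t)=
\begin{cases}
2 & t\le\epsilon,\\
1 & \epsilon+1/K\le t\le1,\\
K^{-2} & 1+1/K\le t\le T,
\end{cases}
\]
with linear interpolation in the two gaps. When link~2 carries $t$, link~1
has latency $\psi(t)=\ell_1(T-t)$. We have
\[
1-t\le\psi(t)\le1-t+O(1/K)\qquad\text{for }\epsilon\le t\le1.
\]

Consider the Nash equilibrium. If $t\le1$, the leader uses link~1 at
marginal cost at least $K+3$, which is impossible. If $t\ge1+1/K$, all
marginal costs on link~1 are $O(1/K)$, and nobody would use link~2. Hence
\[
N\le(K+2)(1+1/K)+T\psi(1)=K+O(1).
\]

Now let the leader move first. Whatever he does, the outcome has
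$t>\epsilon$, since otherwise the followers use link~1 at marginal cost at
least $2(K-\epsilon)>K+2$. So by using only link~1 he pays at most
$(K+4)\psi(\epsilon)=(1-\epsilon)K+O(1)$.

In an outcome with $t\ge\epsilon+1/K$, a follower's marginal cost on link~1
is at most $\psi(\epsilon)+K<K+2$. All the flow on link~2 then belongs to
the leader, who pays $(K+2)t+(K+4-t)\psi(t)$. This is at least $K+2$, both
when $t\ge1$ and when $t<1$. So for large $K$, every SSL solution has
$t<\epsilon+1/K$, and
\[
C(f)\ge(T-1)(1-\epsilon-1/K)=m(1-\epsilon)K-O(1).
\]
Since $\epsilon$ is arbitrary, the theorem follows.\qed
\end{proof}

\subsection{Lower Bounds for Polynomial Latencies}\label{sec:poly}

The next example has a steep link, a constant link, and a third link of
lower degree. In the Nash equilibrium the leader has a stake in the third
link, and he keeps it uncongested. As a leader he can move to the steep
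link, which stays cheap even when the followers' marginal cost is high. The
followers then congest the third link.

\begin{example}\label{ex}
Choose integers $k\ge1$ and $d\ge p\ge1$, and reals $A>\alpha>0$. Put
\[
\gamma=1-\frac\alpha A,\qquad L=\frac k{k+\gamma d},\qquad E=\alpha L,
\qquad \delta=E+\frac Ad\ln\frac k\gamma+\frac{\ln k}p .
\]
The latencies are
\[
\ell_1(z)=L\,(z/A)^d,\qquad \ell_2(z)=1,\qquad
\ell_3(z)=\frac k{k+p}\,z^p.
\]
The total flow is $T=A+E+1$. The leader has $\alpha$, and the $k$ followers
share the rest equally.

In the \emph{two-link version} we delete link~3, take $A=1$, $p=d$ and
$T=1+E$, and omit the last term of $\delta$.
\end{example}

Because of link~2, all the $\mu_i$ and $\lambda_i$ are at most $1$.

\begin{lemma}\label{lem:exssl}
Every SSL solution of Example~\ref{ex} has $C(f)\ge k/(k+p)$. In the
two-link version, every SSL solution has
$C(f)\ge E+k/(k+(\gamma+E)d)$.
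\end{lemma}

\begin{proof}
Suppose that the leader uses only link~1. Let the followers together put
$A-\alpha$ on link~1, $E$ on link~2 and, if it is present, $1$ on link~3,
in equal shares. All their marginal costs then equal $1$, so this is their
response. The leader pays $\alpha L=E$. Hence in any SSL solution he pays
at most $E$, and so $f^1_2\le E$.

When $f_1>0$, a follower's marginal cost on link~1 is
\begin{equation}\label{eq:exmarg}
v_1\Bigl(1+\frac dk\Bigl(1-\frac{f^1_1}{f_1}\Bigr)\Bigr).
\end{equation}
If $f_1\ge A$, the followers use link~1 and \eqref{eq:exmarg} is at least
$L(1+\gamma d/k)=1$, with strict inequality if $f_1>A$. Therefore
$f_1\le A$. If $\lambda<1$, the followers also avoid link~2, so
\begin{equation}\label{eq:exlow}
\lambda<1\quad\Longrightarrow\quad f_1<A\ \text{ and }\ f_2\le E.
\end{equation}

With three links, suppose that $f_3<1$. A follower's marginal cost on
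link~3 is then at most $v_3(1+p/k)<1$. By~\eqref{eq:exlow} the total flow
is less than $T$, a contradiction. So $f_3\ge1$, and link~3 alone
contributes at least $k/(k+p)$ to the social cost.

With two links, \eqref{eq:exlow} forces $\lambda=1$, so \eqref{eq:exmarg}
is at least $1$. Since $f_1\le1$ and $f^1_1\ge\alpha-E>0$, we get
$v_1\ge k/(k+(\gamma+E)d)$. Finally $v_1\le L<1$, so
$C(f)=f_1v_1+(1-f_1)+E\ge v_1+E$.\qed
\end{proof}

\begin{lemma}\label{lem:exnash}
In either version of Example~\ref{ex}, suppose that $\delta<\alpha$. Then
$g_2\le\delta$ and $u_1\le m/d$, and each non-constant link has
$u_j\le T/(p(\alpha-\delta))$. In particular,
\[
N\le\delta+\frac{T^2}{p(\alpha-\delta)}.
\]
\end{lemma}

\begin{proof}
If $g_2>0$ then some $\mu_i$ equals $1$, so $c_j'(g_j)\ge1$ for all $j$
by~\eqref{eq:kkt}. Since $(d+1)L\le k/\gamma$ and $(p+1)k/(k+p)\le k$, this
gives
\[
g_1\ge A\Bigl(\frac\gamma k\Bigr)^{1/d}\ge A-\frac Ad\ln\frac k\gamma,
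\qquad g_3\ge k^{-1/p}\ge1-\frac{\ln k}p,
\]
the latter if link~3 is present. Hence $g_2\le\delta$.

Let $H(t)=\sum_{i=1}^m(\mu_i-t)_+$, which is non-increasing and at most $m$
for $t\ge0$. Summing~\eqref{eq:kkt} over the players gives $du_1=H(u_1)$,
so $u_1\le m/d$. Also $g^1_1\ell_1'(g_1)\le\mu_1\le1$, which gives
$g^1_1\,du_1\le g_1$. With two links, $g^1_1\ge\alpha-\delta$ and we are
done.

With three links we likewise have $pu_3=H(u_3)$ and $g^1_3\,pu_3\le g_3$.
If $u_1>u_3$ then $H(u_1)=du_1>pu_3=H(u_3)$, which is impossible. So
$u_1\le u_3$, and then $pu_3=H(u_3)\le H(u_1)=du_1$. It follows that
\[
(\alpha-\delta)\,pu_3\le(g^1_1+g^1_3)\,pu_3\le g_1+g_3\le T,
\]
which bounds both $u_1$ and $u_3$.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
There are games with $k$ followers and polynomial latencies of degree at
most $d$ in which every SSL solution has $C(f)/N$ at least the following.

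\noindent On three links:
\begin{enumerate}
\item[(a)] $(1-o(1))\,k/\ln k$, if $k\to\infty$ and $k/\ln k=o(\sqrt d)$;
\item[(b)] $(1-o(1))\sqrt d/4$, if $d\to\infty$ and $\sqrt d=o(k/\ln k)$;
\item[(c)] $k/(1+\ln k)-o(1)$, if $k$ is fixed and $d\to\infty$.
\end{enumerate}
On two links:
\begin{enumerate}
\item[(d)] $2-o(1)$, if $k=1$ and $d\to\infty$;
\item[(e)] $(1-o(1))\sqrt k/2$, if $k\to\infty$ and $d$ is large enough in
terms of $k$;
\item[(f)] $(1-o(1))\sqrt d/4$, if $k\ge d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each part is a substitution into Lemmas~\ref{lem:exssl}
and~\ref{lem:exnash}. The parameters and calculations are in the appendix
(Section~\ref{sec:compute}).\qed
\end{proof}

\subsection{Quick Upper Bounds in Terms of the Number of Players}
\label{sec:quick}

\begin{lemma}\label{lem:fit}
(Strategy~2 of Goldberg and Polpinit~\cite{GP}.) However the remaining
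players route their flow, any set of players can route theirs at a combined
cost of at most $C_{SE}$.
\end{lemma}

\begin{proof}
Let $f^*$ be an optimal flow, and let $z_j$ be the load that the remaining
players put on link $j$. The amounts $(f^*_j-z_j)_+$ sum to at least the
flow of the set. Route this flow without exceeding those amounts. Each link
that the set uses then has load at most $f^*_j$.\qed
\end{proof}

The next lemma uses the link-by-link comparison that is standard for the
price of anarchy~\cite{CCSM,R3}.

\begin{lemma}\label{lem:poa}
For $k\ge1$ players on parallel links with polynomial latencies, the Nash
equilibrium costs at most $\rho=k/(1+\ln k)$ times the optimum.
\end{lemma}

\begin{proof}
Let $y_j$ and $y^*_j$ be the equilibrium and optimal loads, and let $\mu$
be the largest of the players' minimum marginal costs at equilibrium. It
suffices to prove
\begin{equation}\label{eq:poa}
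c_j(y_j^*)+\mu(y_j-y_j^*)\ge c_j(y_j)/\rho
\end{equation}
for each $j$, and then sum over the links. If $y^*_j\ge y_j$, this follows
from the convexity of $c_j$, since $\mu\le c_j'(y_j)$ and $\rho\ge1$.

Otherwise write $y^*_j=zy_j$ with $0\le z<1$. Some player has at least
$y_j/k$ on the link, so $\mu\ge\ell_j(y_j)+y_j\ell_j'(y_j)/k$. With this
value in place of $\mu$, inequality~\eqref{eq:poa} is linear in $\ell_j$.
So we need only check it for a monomial of degree $p\ge0$, where it reads
\[
z^{p+1}+(1-z)(1+p/k)\ge1/\rho .
\]
This is clear for $z=0$. For $z=e^{-s}$ we have $1-z\ge zs$, so the left
side is at least $z(e^{-sp}+sp/k)+(1-z)$. The minimum of $e^{-x}+x/k$ is
$(1+\ln k)/k=1/\rho\le1$, and the claim follows.\qed
\end{proof}

\begin{theorem}\label{thm:quick}
On parallel links with convex latencies, the price of SSL is at most $m$.
With polynomial latencies of any degree, it is at most $1+k/(1+\ln k)$.
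\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fit}, a player who plays a best response pays at most
$C_{SE}$. This applies to the leader in $g$, so $C^1(f)\le C_{SE}$
by~\eqref{eq:leader}. It also applies to each follower in $f$. Hence
$C(f)\le mC_{SE}\le mN$.

If the latencies are polynomials with non-negative coefficients, so are the
latencies $\ell_j(f^1_j+z)$ of the followers' game. The optimum of that
game is at most $C_{SE}$ by Lemma~\ref{lem:fit}. By Lemma~\ref{lem:poa},
the followers together pay at most $C_{SE}\,k/(1+\ln k)$.\qed
\end{proof}

\begin{observation}\label{obs:opt}
At degree $d$, the ratio $C(f)/C_{SE}$ can be $\Omega(d/\ln d)$.
\end{observation}

To see this, let $m$ equal players share one unit of flow on links with
latencies $z^d$ and $1$. Either a follower uses the constant link, so that
$v_1\ge1-d/m$, or else $f_1\ge1-1/m$. Thus $C(f)\to1$ as $m\to\infty$,
while $C_{SE}=\min_{z\in[0,1]}(z^{d+1}+1-z)=O(\ln d/d)$. To match
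Theorem~\ref{thm:lower}(b), we must therefore work with $g$ itself.

\subsection{Properties of the Nash and Stackelberg Flows}\label{sec:props}

For the rest of Section~2 the latencies are polynomials. Let
$D=\{j:f_j\le g_j\}$, and let $U$ be the set of the other links. Let
$y_j=f_j-f^1_j$ be the followers' flow on link $j$, and write
$N(S)=\sum_{j\in S}g_ju_j$. Define
\[
G(t)=\sum_{i=2}^m(\lambda_i-t)_+ .
\]
This function is convex and non-increasing, and by~\eqref{eq:kkt}
\begin{equation}\label{eq:G}
y_j\,\ell_j'(f_j)=G(v_j)\qquad\text{for all } j.
\end{equation}

First we show that the leader can raise a follower's marginal cost by at
most his own marginal cost in the Nash equilibrium.

\begin{lemma}\label{lem:marg}
Every follower $i$ has $\lambda_i\le\mu_i+\mu_1$.
\end{lemma}

\begin{proof}
Suppose that $\lambda_i>\mu_i+\mu_1$. If $j\in D$ and $g^i_j+g^1_j>0$, then
\[
u_j+f^i_j\ell_j'(g_j)\ \ge\ v_j+f^i_j\ell_j'(f_j)\ \ge\ \lambda_i\ >\
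\mu_i+\mu_1\ \ge\ u_j+(g^i_j+g^1_j)\ell_j'(g_j),
\]
so $f^i_j>g^i_j+g^1_j$. Thus $f^i(D)\ge g^i(D)+g^1(D)$, and the inequality
is strict if $U$ is empty. Apply Lemma~\ref{lem:exchange} to the other
followers and add. We get $f(D)\ge g(D)$, again strictly if $U$ is empty.
But $f(D)=g(D)$ if $U$ is empty, and $f(D)<g(D)$ otherwise.\qed
\end{proof}

For $j\in U$, let $F_j=(g_j/f_j)\,y_jv_j$. This is the followers' cost on
link $j$, scaled down to the Nash load. The next lemma shows that all other
costs add up to at most $2N$.

\begin{lemma}\label{lem:split}
We have $\lambda\sum_{j\in U}(f_j-g_j)\le N$ and
$C(f)\le N+N(D)+\sum_{j\in U}F_j$.
\end{lemma}

\begin{proof}
Let $\Delta=\sum_{j\in U}(f_j-g_j)=\sum_{j\in D}(g_j-f_j)$. For $j\in D$,
convexity and $\lambda\le c_j'(f_j)$ give
$c_j(g_j)\ge c_j(f_j)+\lambda(g_j-f_j)$. Summing,
\[
\sum_{j\in D}c_j(f_j)+\lambda\Delta\le N(D),
\]
which proves the first claim. For $j\in U$ we have
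\[
y_jv_j-F_j=(f_j-g_j)(y_j/f_j)\,v_j\le\lambda(f_j-g_j),
\]
because $v_j\le\lambda$ whenever $y_j>0$. So the followers together pay at
most $N(D)+\sum_{j\in U}F_j$. The leader pays at most $N$
by~\eqref{eq:leader}.\qed
\end{proof}

\begin{definition}
Fix $R\ge3$. A link $j\in U$ is \emph{inflated} if $F_j>R\,g_ju_j$. For
such a link, let $e_j=f_j\ell_j'(f_j)/v_j$ and $w_j=g_j/e_j$.
\end{definition}

\begin{lemma}\label{lem:infl}
For an inflated link $j$, the number $w_j$ is well defined and positive,
and:
\begin{enumerate}
\item[(i)] $Ru_j<v_j\le\lambda$ and $F_j=w_jG(v_j)\le g_jv_j$;
\item[(ii)] $w_j(\mu_i-u_j)_+\le g^i_ju_j$ for every player $i$;
\item[(iii)] $w_jG(\mu_1+u_j)\le g_ju_j$ and $v_j<\mu_1+u_j$;
\item[(iv)] $w_j\ln R\le f_j-g_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $F_j>0$, we have $g_j>0$ and $y_j>0$, so $u_j>0$ and
$v_j\le\lambda$. Since $y_j\le f_j$, we have $F_j\le g_jv_j$, and hence
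$v_j>Ru_j$. In particular $\ell_j$ is not constant, so $e_j>0$. The
identity in~(i) is~\eqref{eq:G} multiplied by $w_j$.

As $\ell_j$ has non-negative coefficients, $s\mapsto\ln\ell_j(\exp s)$ is
convex. Equivalently, $z\ell_j'(z)/\ell_j(z)$ is non-decreasing, so it is
at most $e_j$ on $[g_j,f_j]$. At $z=g_j$ this says that
$w_j\ell_j'(g_j)\le u_j$. Multiplying by $g^i_j$ and using~\eqref{eq:kkt}
gives~(ii). Integrating the bound on $\ell_j'/\ell_j$ over $[g_j,f_j]$
gives
\[
\ln R<\ln(v_j/u_j)\le e_j\ln(f_j/g_j)\le(f_j-g_j)/w_j,
\]
which is~(iv).

By Lemma~\ref{lem:marg}, $G(\mu_1+u_j)\le\sum_{i\ge2}(\mu_i-u_j)_+$. So the
first part of~(iii) follows from~(ii). Since $w_jG(v_j)=F_j>g_ju_j$ and $G$
is non-increasing, the second part follows too.\qed
\end{proof}

\subsection{An Upper Bound of $(\frac14+o(1))\sqrt d$}\label{sec:sqrt}

The bound comes from two opposing constraints on the size of the leader. By
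Lemma~\ref{lem:infl}(ii) and~(iii), a link can be greatly inflated only if
the leader had a substantial flow on it in the Nash equilibrium. On the
other hand, when $G$ is large every link is expensive, since
$G(v_j)\le dv_j$. A leader with much flow would then do better to keep to
his Nash strategy.

\begin{theorem}\label{thm:sqrt}
Consider any number of players on parallel links with polynomial latencies
of degree at most $d$. For all $R\ge3$ and $2/R\le\eta<1$, the price of SSL
is at most
\begin{equation}\label{eq:main}
1+R+\sqrt{\frac d{\eta\ln R}}+\frac{\sqrt d}{4(1-\eta)} .
\end{equation}
In particular, it is at most $5+2\sqrt d$ for all $d$, and at most
$(\frac14+o(1))\sqrt d$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $\lmin=\min_jv_j$. Apply~\eqref{eq:G} to a link that attains this
minimum, and use $z\ell_j'(z)\le d\,\ell_j(z)$. Together
with~\eqref{eq:leader}, this gives
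\begin{equation}\label{eq:lmin}
G(\lmin)\le d\,\lmin\qquad\text{and}\qquad\alpha\,\lmin\le C^1(g).
\end{equation}
Divide the inflated links into the set $B'$ of those with $u_j>\eta\lmin$
and the set $B$ of those with $u_j\le\eta\lmin$.

\paragraph{The links in $B'$.}
For $j\in B'$, Lemma~\ref{lem:infl}(i) and~\eqref{eq:lmin} give
\[
F_j^2\le g_jv_j\cdot w_jG(v_j)\le g_j\lambda\cdot w_j\,d\,\lmin
\le\frac d\eta\,(g_ju_j)(\lambda w_j).
\]
By Lemmas~\ref{lem:infl}(iv) and~\ref{lem:split},
$\sum_{j\in B'}\lambda w_j\le N/\ln R$. The Cauchy--Schwarz inequality now
gives
\begin{equation}\label{eq:Bprime}
\sum_{j\in B'}F_j\le N\sqrt{\frac d{\eta\ln R}} .
\end{equation}

\paragraph{The links in $B$.}
We claim that
\begin{equation}\label{eq:B}
\sum_{j\in B}(F_j-g_ju_j)\le\frac{\sqrt d}{4(1-\eta)}\,N .
\end{equation}
We may assume that $B$ is not empty. Put $\nu=\mu_1R/(R-1)$, and let
$j\in B$. By Lemma~\ref{lem:infl}, $v_j<\mu_1+u_j<\mu_1+v_j/R$. Hence
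$v_j<\nu$ and $u_j<\nu/R$, and so
\begin{equation}\label{eq:nu}
\lmin\le v_j<\nu,\qquad \mu_1+u_j<\nu,\qquad
\mu_1-u_j>(1-2/R)\nu\ge(1-\eta)\nu .
\end{equation}
By Lemma~\ref{lem:infl}(iii), $w_jG(\nu)\le g_ju_j$. The convexity of $G$
on $[\lmin,\nu]$ and~\eqref{eq:lmin} then give
\[
0<F_j-g_ju_j\le w_j\bigl(G(v_j)-G(\nu)\bigr)
\le w_j\,d\,\lmin\,\frac{\nu-v_j}{\nu-\lmin}.
\]
Multiply this by the inequality $F_j-g_ju_j\le g_jv_j$. We have
$v_j(\nu-v_j)\le\nu^2/4$. We also have $w_j\nu\le g^1_ju_j/(1-\eta)$, by
Lemma~\ref{lem:infl}(ii) and~\eqref{eq:nu}. The result is
\begin{equation}\label{eq:perlink}
(F_j-g_ju_j)^2\le\frac d{4(1-\eta)}\cdot g_ju_j\cdot
\frac{g^1_j\,\lmin}{1-\lmin/\nu}.
\end{equation}

It remains to bound $g^1(B)$. Let $Z$ be what the leader pays in $g$ on the
links outside $B$. Then $Z\le N-N(B)$. Every link that he uses in $g$ has
latency at most $\mu_1\le\nu$, so $\alpha\ge g^1(B)+Z/\nu$.
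By~\eqref{eq:lmin} and the definition of $B$,
\[
\bigl(g^1(B)+Z/\nu\bigr)\lmin\le\alpha\,\lmin\le C^1(g)
\le\eta\,\lmin\,g^1(B)+Z.
\]
Rearranging,
\begin{equation}\label{eq:stake}
\frac{g^1(B)\,\lmin}{1-\lmin/\nu}\le\frac Z{1-\eta}
\le\frac{N-N(B)}{1-\eta}.
\end{equation}
From \eqref{eq:perlink}, \eqref{eq:stake} and the Cauchy--Schwarz
inequality,
\[
\sum_{j\in B}(F_j-g_ju_j)\le\frac{\sqrt d}{2(1-\eta)}
\sqrt{N(B)\,\bigl(N-N(B)\bigr)} .
\]
The last square root is at most $N/2$, which proves~\eqref{eq:B}.

\paragraph{Adding up.}
A link of $U$ that is not inflated has $F_j\le R\,g_ju_j$. So
Lemma~\ref{lem:split} gives
\[
C(f)\le N+RN+\sum_{j\in B'}F_j+\sum_{j\in B}(F_j-g_ju_j),
\]
and \eqref{eq:main} follows from~\eqref{eq:Bprime} and~\eqref{eq:B}. Taking
$R=4$ and $\eta=1/2$ gives the bound $5+2\sqrt d$. For large $d$, taking
$R=d^{1/4}$ and $\eta=(\ln d)^{-1/3}$ gives
$\bigl(\frac14+O((\ln d)^{-1/3})\bigr)\sqrt d$.\qed
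\end{proof}

\begin{corollary}\label{cor:main}
Uniformly over $m\ge2$ and $d\ge1$, we have
$P(m,d)=\Theta(\min\{m/\ln m,\sqrt d\})$. As $m,d\to\infty$, we have
$P(m,d)\sim m/\ln m$ if $m/\ln m=o(\sqrt d)$, and $P(m,d)\sim\sqrt d/4$ if
$\sqrt d=o(m/\ln m)$. The same statements hold for networks of at most
three links.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:quick} and~\ref{thm:sqrt}. The two
asymptotic lower bounds are Theorem~\ref{thm:lower}(a) and~(b).

For the uniform lower bound, let $P\ge1$ be the worst case on at most three
links, and let $r=\min\{m/\ln m,\sqrt d\}$. Suppose that $P/r\to0$ along
some sequence of pairs $(m,d)$. Then $s=\sqrt{Pr}$ tends to infinity and is
$o(r)$. Choose integers $k'$ with $k'/\ln k'\sim s$, so that eventually
$k'\le m-1$. Theorem~\ref{thm:lower}(a) with $k'$ followers and
Observation~\ref{obs:pad} give $P\ge(1-o(1))s$. This contradicts
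$P/s=\sqrt{P/r}\to0$.\qed
\end{proof}

\subsection{An Upper Bound for Two Links}\label{sec:two}

In Example~\ref{ex} the leader can shelter on one link while the followers
congest another. On two links this is impossible, because an inflated link
must be the cheaper of the two.

\begin{theorem}\label{thm:two}
On two parallel links with polynomial latencies of any degree, the price of
SSL is at most $4+\sqrt k/2$.
\end{theorem}

\begin{proof}
Take $R=3+\sqrt k/2$. If no link is inflated, then Lemma~\ref{lem:split}
gives $C(f)\le(1+R)N$, as required. So assume that link~1 is inflated. Then
$U=\{1\}$ and $D=\{2\}$.

We first show that $v_1\le v_2$. Suppose that $v_2<v_1$, and let $I$ be the
set of followers with $\lambda_i>v_1$. By Lemma~\ref{lem:exchange}, the
followers outside $I$ have $f^i_2\ge g^i_2$. Since $f_2\le g_2$, it follows
that $\sum_{i\in I}f^i_2\le g^1_2+\sum_{i\in I}g^i_2$. As
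$\ell_2'(f_2)\le\ell_2'(g_2)$, equation~\eqref{eq:kkt} turns this into
\[
\sum_{i\in I}(\lambda_i-v_2)\le\mu_1+\sum_{i\in I}(\mu_i-u_2)_+ .
\]
Now $u_2\ge v_2$ and $v_1\ge u_1$, so
$(\mu_i-u_2)_+\le(v_1-v_2)+(\mu_i-u_1)_+$. Also $\mu_1>v_1-u_1>2u_1$ by
Lemma~\ref{lem:infl}, so $\mu_1\le2(\mu_1-u_1)$. Therefore
\[
G(v_1)=\sum_{i\in I}(\lambda_i-v_1)
\le\mu_1+\sum_{i\in I}(\mu_i-u_1)_+\le2\sum_{i=1}^m(\mu_i-u_1)_+ .
\]
By Lemma~\ref{lem:infl}(i) and~(ii), $F_1\le2g_1u_1$. This contradicts the
assumption that link~1 is inflated.

So the leader pays at least $\alpha v_1$ in $f$, and~\eqref{eq:leader}
gives $\alpha v_1\le\alpha u_1+g_2u_2$. Since $u_1<v_1/R$, we obtain
$\alpha v_1\le g_2u_2/(1-1/R)$.

The function $G$ is $k$-Lipschitz, and $2u_1<v_1<\mu_1+u_1$. Hence
$G(v_1)\le G(\mu_1+u_1)+k(\mu_1-u_1)$. Multiplying by $w_1$ and using
Lemma~\ref{lem:infl}(i)--(iii) gives $F_1-g_1u_1\le k\alpha u_1$. Since
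also $0<F_1-g_1u_1\le g_1v_1$,
\[
(F_1-g_1u_1)^2\le k\,(g_1u_1)(\alpha v_1)
\le\frac{k\,(g_1u_1)(g_2u_2)}{1-1/R}\le\frac{kN^2}{4(1-1/R)} .
\]
For $R\ge3$ we have $(1-1/R)^{-1/2}\le1+1/R$. So
$F_1-g_1u_1\le(\sqrt k/2+1)N$, and Lemma~\ref{lem:split} gives
$C(f)\le(3+\sqrt k/2)N$.\qed
\end{proof}

By Theorem~\ref{thm:lower}(e), the constant $1/2$ is best possible. For a
concrete comparison, take $100$ followers and unrestricted degree. Two
links give a price of at most $9$, while by Theorem~\ref{thm:lower}(c)
three links give more than $17$.

\section{Conclusions}

On shared parallel links, selfish leadership can multiply the social cost
by up to $m$ with convex latencies, and by
$\Theta(\min\{m/\ln m,\sqrt d\})$ with polynomials of degree $d$. Whether
two links are the worst case for polynomials depends on what is held fixed.
If the number of players is unrestricted, two links are asymptotically the
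worst case as $d$ grows, by Theorems~\ref{thm:lower}(f) and~\ref{thm:sqrt}.
If the number of players is fixed and the degree is unrestricted, they fall
short by a factor of order $\sqrt m/\ln m$.

We have not determined the leading constant when $m/\ln m$ and $\sqrt d$
are of the same order, nor closed the additive gap of $1$ in
$\sup_dP(m,d)$ for $m\ge3$. Exact values for small non-linear degrees, such
as the two-player quartic case of~\cite{GP}, are also left open. Our upper
bounds use the leader's optimality only through~\eqref{eq:leader}, and
sharper answers may have to take account of his other strategies.

\section{Appendix}

\subsection{Computing the lower bounds of Theorem~\ref{thm:lower}}
\label{sec:compute}

In each case we choose parameters for Example~\ref{ex}. The bound on $C(f)$
comes from Lemma~\ref{lem:exssl}, and the bound on $N$ from
Lemma~\ref{lem:exnash}. Note that $E\le\alpha k/(\gamma d)$. Parts (a)--(c)
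use three links, and parts (d)--(f) use the two-link version.

\paragraph{Part (a).}
Let $q=k/\ln k$. Choose integers $t\to\infty$ with $t\le\frac12\ln k$ and
$tq=o(\sqrt d)$. Take $p=tk$, $\alpha=t/\ln k$ and $A=1$, so that
$\gamma\ge\frac12$ and $T\le3$. Since $\ln k=O(\ln d)$, we have
$p=tq\ln k=o(d)$.

The last term of $\delta$ is $(\ln k)/p=1/(tq)$. The other two terms are at
most $2tq/d$ and $\ln(2k)/d$, and both are $o(1/(tq))$. So
$\delta\sim1/(tq)=o(\alpha)$, and $T^2/(p(\alpha-\delta))=O(1/(t^2q))$.
Hence $N\le(1+o(1))/(tq)$, while $C(f)\ge1/(1+t)$.

\paragraph{Part (b).}
By Observation~\ref{obs:pad}, we may replace $k$ by
$\min\{k,\lfloor d^{2/3}\rfloor\}$, which preserves the hypothesis. Take
$p=k$, $\alpha=\sqrt d/k$ and $A=\sqrt\alpha$. Then $\alpha\to0$,
$\gamma\to1$, $E\le1/(\gamma\sqrt d)$ and $T\to1$.

The other two terms of $\delta$ are $o(1/\sqrt d)$. So
$\delta\le(1+o(1))/\sqrt d$, which is $o(\alpha)$ because $k=o(d)$. Since
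$p\alpha=\sqrt d$, we get $N\le(2+o(1))/\sqrt d$, while $C(f)\ge\frac12$.

\paragraph{Part (c).}
Fix a large integer $p$, take $\alpha=p$ and $A=p+1$, and let $d\to\infty$.
Then $E\to0$, $\delta\to(\ln k)/p$ and $T\to p+2$. Link~1 contributes at
most $Tm/d\to0$ to $N$. A link that is used has latency at most $1$, so
$g_3\le(1+p/k)^{1/p}$. Using the bounds on $g_2$ and $u_3$,
\[
\limsup_{d\to\infty}N\le\frac{\ln k}p+
\Bigl(1+\frac pk\Bigr)^{1/p}\frac{p+2}{p\,(p-(\ln k)/p)} .
\]
As $p\to\infty$, the right side is $(1+\ln k+o(1))/p$, while
$C(f)\ge k/(k+p)$.

\paragraph{Part (d).}
Take $k=1$ and $\alpha=1-d^{-1/3}$. Then $\gamma=d^{-1/3}$ and
$E\sim d^{-2/3}=o(\gamma)$, so $C(f)\ge(2-o(1))d^{-2/3}$. Also
$\delta=E+O(\ln d/d)$, so $N\le(1+o(1))d^{-2/3}$.

\paragraph{Part (e).}
Fix $k\ge2$, take $\alpha=1/\sqrt k$, and let $d\to\infty$. Then $E\to0$,
$\delta\to0$ and $dE\to\sqrt k/\gamma$. So
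\[
\liminf_{d\to\infty}d\,C(f)\ge\frac k\gamma,\qquad
\limsup_{d\to\infty}d\,N\le\frac{\sqrt k}\gamma+\ln\frac k\gamma+\sqrt k .
\]
As $k\to\infty$ we have $\gamma\to1$, and the ratio of these two bounds is
asymptotic to $\sqrt k/2$.

\paragraph{Part (f).}
By Observation~\ref{obs:pad}, we may assume that $k=d$. Take
$\alpha=2/\sqrt d$. Then $L\to\frac12$, $T\to1$ and
$\delta\sim E\sim1/\sqrt d$. So $N\le(2+o(1))/\sqrt d$, while
$C(f)\ge\frac12-o(1)$.

\subsection{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
Let $\lambda_i$ and $\mu_i$ be player $i$'s minimum marginal costs in $f$
and $g$. We claim the following.
\begin{quote}
$(*)$ Suppose that $f_j\le g_j$ and $\lambda_i\ge\mu_i$, and that either
$\lambda_i>\mu_i$ or $\ell_j$ is not constant. Then $f^i_j\ge g^i_j$.
\end{quote}
Indeed, if $f^i_j<g^i_j$ then player $i$ uses link $j$ in $g$, so
\[
\mu_i=\ell_j(g_j)+g^i_j\ell_j'(g_j)\ge\ell_j(f_j)+f^i_j\ell_j'(f_j)
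\ge\lambda_i .
\]
If $\ell_j$ is not constant then $\ell_j'(g_j)>0$, and the first inequality
is strict. Either way we have a contradiction.

If $\lambda_i>\mu_i$, or if $\lambda_i=\mu_i$ and $D$ has no constant link,
then summing $(*)$ over $D$ gives $f^i(D)\ge g^i(D)$. Otherwise, let $U$ be
the complement of $D$. Either $\lambda_i<\mu_i$, or $\lambda_i=\mu_i$ and
$U$ has no constant link. Then $(*)$, with $f$ and $g$ exchanged, gives
$f^i(U)\le g^i(U)$, which is the same conclusion.

Now let $f$ and $g$ both be Nash equilibria. Summing over the players gives
$f(U)\le g(U)$, so $U$ is empty and all loads agree. Fix a player $i$. If
$\lambda_i\ne\mu_i$, then by $(*)$ one of $f^i$ and $g^i$ is at least the
other on every link. If $\lambda_i=\mu_i$, they agree on every non-constant
link. As they have the same total, $f^i=g^i$ in both cases.\qed
\end{proof}

\end{document}
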